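\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Smoothing Cancels the Noise One Sample at a Time\\
\Large A Short Proof that Smoothed SGD Learns Single Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering $w^\star$ from noisy values of $\sigma(w^\star\cdot x)$, where $x$ is a standard Gaussian in $d$ dimensions and $\sigma$ has information exponent $k$. Damian, Nichani, Ge and Lee \cite{DNGL} proved that online SGD on a smoothed loss reaches error $\epsilon$ with $\tilde O(d^{k/2})+O(d/\epsilon)$ samples. We give a short proof of their theorem, with the same algorithm, schedule and assumptions, and for their whole range of smoothing levels. The main step is a pointwise bound on the smoothed gradient, which comes from Taylor expanding a one-dimensional density ratio. Together with a linear lower bound on the drift, it reduces the escape from the equator to a scalar geometric recursion.
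\end{abstract}

\section{Introduction}

Single index models $\sigma(w^\star\cdot x)$ are a basic test of what gradient methods can learn on a nonconvex loss. For Gaussian inputs, the difficulty is set by the information exponent $k$, the lowest positive degree in the Hermite expansion of $\sigma$. Online SGD needs about $d^{k-1}$ samples \cite{BAGJ}, while the lower bound for correlational statistical queries (CSQ) is only $d^{k/2}$ \cite{DLS}. Damian, Nichani, Ge and Lee \cite{DNGL} showed that SGD attains the smaller exponent if the loss is first averaged over a large random perturbation of the weights.

Their proof has three technical parts. The population gradient is estimated by commuting smoothing with differentiation and then controlling the tail of a Hermite series. The variance of the stochastic gradient is computed from Frobenius norms of symmetrized tensors, and weaker bounds on the higher moments follow by interpolation. Finally, the trajectory is followed through three stages, using a Rosenthal-type inequality and a nonlinear Gr\"onwall lemma.

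We prove the same result, restated as Theorem~\ref{thm:main}, without these tools. The main idea is to fix the sample $x$ and to look only at the randomness of the perturbed weight $u$. Then $u\cdot x$ is almost a standard Gaussian, and the ratio of the two densities is almost a polynomial of low degree. The derivative $\sigma'$ is orthogonal to such polynomials, so the average over $u$ nearly cancels. This bounds the gradient of each individual sample, and therefore its high moments along with its variance. The rest of the proof needs only a crude bound on the signal and Burkholder's inequality.

Section~\ref{sec:setting} fixes the model and the algorithm, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:sketch} explains the argument informally, and Section~\ref{sec:discussion} compares it with the original. The complete proof is in Appendix~\ref{app:proof}. It relies only on the textbook facts in Appendix~\ref{app:background}.

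\section{Related Work}

The closest work is \cite{DNGL}, which adapts to single index models the smoothing methods developed for tensor PCA \cite{ADGM,BCR}. The theorem, the algorithm and the schedule are theirs. We also keep three of their elementary steps, which we derive again: the one-dimensional formula for the smoothed gradient, the nonnegativity of smoothed monomials, and the weighted recursion for the last stage. Splitting the overlap into a drift and a martingale follows Ben Arous, Gheissari and Jagannath \cite{BAGJ}.

Later papers reach the rate $d^{k/2}$ with other algorithms. Damian et al.\ \cite{DPLB} use a partial trace estimator. Chen et al.\ \cite{CWLYW} take normalized large-batch steps at randomly perturbed weights, and bound the variance through the overlap of two independent perturbations. Joshi et al.\ \cite{JKMS} give spectral estimators, and explain smoothing as a reweighting toward spherical harmonics of degrees one and two; our linear drift bound agrees with that picture. Wei, Damian and Lee \cite{WDL} average the iterates of Langevin dynamics. These guarantees are not for the iteration of \cite{DNGL}, and we do not know of an earlier simplification of its analysis.

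Several of our tools have classical sources. Approximating a density ratio by a polynomial is the idea behind Edgeworth expansions. Diaconis and Freedman \cite{DF} compare spherical and Gaussian marginals through their density ratio, and Bai and Taqqu \cite{BT} study how Hermite rank reacts to small shifts and rescalings. Tracking an unnormalized iterate is standard for Oja's algorithm, see for example Jain et al.\ \cite{JJKNS}. Our last stage is a moment version of the argument of Rakhlin, Shamir and Sridharan \cite{RSS}, in which the variance of a martingale is bounded by the error it controls.

\section{Setting}\label{sec:setting}

\subsection{Data and link function}

Fix $w^\star\in S^{d-1}$. A sample consists of $x\sim N(0,I_d)$ and a label $y$ equal to $\sigma(w^\star\cdot x)$ plus independent $N(0,\varsigma^2)$ noise. Throughout, $G$ is a standard real Gaussian.

\begin{assumption}\label{ass:link}
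The link $\sigma$ is differentiable, $\E[\sigma(G)^2]=1$, and $|\sigma'(s)|\le C_1(1+s^2)^{C_2}$ for some constants $C_1,C_2$.
\end{assumption}

\subsection{Algorithm: smoothed online SGD}

The loss of a unit vector $w$ on a sample is $L(w;x;y)=1-y\,\sigma(w\cdot x)$, and $L(w)$ is its expectation. We write $|\cdot|$ for the Euclidean norm and $\nabla_w$ for the gradient on the sphere.

\begin{definition}[Smoothing]
For $\lambda\ge0$ and a function $g$ on $S^{d-1}$, let
\[
(\cL_\lambda g)(w)=\E_z\Big[g\Big(\frac{w+\lambda z}{\sqrt{1+\lambda^2}}\Big)\Big],
\]
where $z$ is a uniformly random unit vector orthogonal to $w$.
\end{definition}

Given step sizes $\eta_t$ and smoothing levels $\lambda_t$, step $t=0,1,\dots$ of the algorithm draws a new sample $(x_t,y_t)$ and sets
\begin{equation}\label{eq:sgd}
v_t=-\nabla_w(\cL_{\lambda_t}L)(w_t;x_t;y_t),\qquad
w_{t+1}=\frac{w_t+\eta_tv_t}{|w_t+\eta_tv_t|}.
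\end{equation}

\subsection{The information exponent}

\begin{definition}[Information Exponent]
Let $He_j$ be the monic Hermite polynomials and $c_j=\E[\sigma(G)He_j(G)]$. The information exponent of $\sigma$ is $k=\min\{j\ge1:c_j\ne0\}$.
\end{definition}

We assume $k\ge2$, which includes the range $k\ge3$ treated in \cite{DNGL}.

\section{Main Results}\label{sec:main}

As in \cite{DNGL}, an event holds \emph{with high probability} if, for every $j$, it fails with probability at most $d^{-j}$ once $d$ is large enough. Here the threshold on $d$ is uniform in $\lambda$, $w_0$ and $T_2$.

\begin{theorem}[{\cite[Theorem 1]{DNGL}}]\label{thm:main}
Let Assumption~\ref{ass:link} hold, and let $B$ be any integer that is large enough in terms of $\sigma$ and $\varsigma$. For $\lambda\in[1,d^{1/4}]$ put
\[
\eta=\frac{d^{-k/2}(1+\lambda^2)^{k-1}}{(\log d)^B},\qquad
T_1=\Big\lceil\frac{B\,d^{k-1}(\log d)^{B+1}}{(1+\lambda^2)^{k-2}}\Big\rceil
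=\tilde O\big(d^{k-1}\lambda^{-2k+4}\big).
\]
Run \eqref{eq:sgd} with $\lambda_t=\lambda$ and $\eta_t=\eta$ for the first $T_1$ steps, and afterwards with $\lambda_t=0$ and $\eta_t=B/(B^4d+t-T_1)$. Suppose that $w_0\cdot w^\star\ge 2/(\sqrt d\log d)$. Then for each $T_2\ge0$, with high probability,
\[
L(w_{T_1+T_2})\le \frac{C\,d}{d+T_2},
\]
where $C$ depends only on $\sigma$, $\varsigma$ and $B$.
\end{theorem}

At $\lambda=d^{1/4}$ the algorithm therefore reaches loss $\epsilon$ with $\tilde O(d^{k/2})+O(d/\epsilon)$ samples. Our hypothesis on $w_0$ follows, for large $d$, from the hypothesis $w_0\cdot w^\star\gtrsim d^{-1/2}$ of \cite{DNGL}, and a uniform $w_0$ satisfies it with probability $\frac12-o(1)$. The proof also covers every $T_2$, whereas the original argument is carried out for $T_2\le\exp(d^{1/C})$.

\section{Proof Sketch}\label{sec:sketch}

This section is only a guide to Appendix~\ref{app:proof}. Write $\alpha=w\cdot w^\star$ and $\rho=(1+\lambda^2)^{-1/2}$, and let $u=\rho(w+\lambda z)$ be the perturbed weight.

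\subsection{Why the Signal Is at Least Linear}

The population correlation is a power series in $u\cdot w^\star$ with nonnegative coefficients. For $\alpha\ge0$, the variable $u\cdot w^\star$ is $\rho\alpha$ plus a symmetric term of size $d^{-1/2}$, so all its moments are nonnegative. In the main term of the gradient we may therefore discard every Hermite degree except $k$. What is left is at least $\kappa\alpha$, where $\kappa\asymp\rho^2d^{-(k-2)/2}$.

\subsection{How Smoothing Cancels the Noise}

Fix a typical $x$. The law of $u\cdot x$ differs from $N(0,1)$ in three ways: its mean is of order $\rho$, its variance is off by $O(\rho^2+d^{-1/2})$, and its log-density has a quartic term of order $s^4/d$. When $\lambda\le d^{1/4}$, each of these changes the log-density by $O(1)$ on the complex disc $|s|\le1/\rho$. The $j$th Taylor coefficient of the density ratio is then $O(\rho^j)$. Since $\sigma'$ is orthogonal to all degrees below $k-1$, we get $\E_u[\sigma'(u\cdot x)]=O(\rho^{k-1})$. The chain rule contributes one more factor of $\rho$, so each coordinate of the gradient is of order $\rho^k$.

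\subsection{Online SGD as a Linear Recursion}

The schedule satisfies $T_1\eta^2\rho^{2k}d\ll1$ and $T_1\eta\kappa\gtrsim\log d$. By the first relation, all the normalizations together cost a factor of at most $2$, and all the noise together moves $\alpha$ by much less than $d^{-1/2}$. By the second, growth at rate $\eta\kappa$ carries $\alpha$ to a constant. From there the unsmoothed drift is at least a constant times $1-\alpha$, as in strongly convex optimization.

\section{Discussion}\label{sec:discussion}

The savings over \cite{DNGL} come from three places.

\paragraph{The signal.} A one-sided linear bound is enough. It needs only one derivative of the population loss, and positivity disposes of the higher degrees. This removes the spherical Stein identity, the commutation formula and the estimates on the Hermite tail.

\paragraph{The noise.} Up to logarithms and powers of $p$, the $L^p$ bound in \cite{DNGL} for a coordinate of the gradient is $\rho^{1+2(k-1)/p}$. Lemma~\ref{lem:noise} gives $\rho^k$ for all $p\le\sqrt d$, and uses no tensors. Because all these moments have the same scale, neither interpolation nor a Rosenthal-type inequality is needed.

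\paragraph{The dynamics.} The unnormalized overlap obeys an exact recursion, so there is no Taylor remainder to track, and one induction replaces the first two stages of \cite{DNGL}. Those stages reach overlap $1-d^{-1/4}$, while we show only overlap $1/10$ at time $T_1$. This costs nothing in Theorem~\ref{thm:main}, because our last stage starts from $1/10$.

\begin{thebibliography}{99}\small

\bibitem{DNGL} A.~Damian, E.~Nichani, R.~Ge and J.~D. Lee. Smoothing the landscape boosts the signal for SGD: optimal sample complexity for learning single index models. \emph{NeurIPS}, 2023. arXiv:2305.10633.

\bibitem{BAGJ} G.~Ben Arous, R.~Gheissari and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR} 22, 2021.

\bibitem{DLS} A.~Damian, J.~D. Lee and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. \emph{COLT}, 2022.

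\bibitem{ADGM} A.~Anandkumar, Y.~Deng, R.~Ge and H.~Mobahi. Homotopy analysis for tensor PCA. \emph{COLT}, 2017.

\bibitem{BCR} G.~Biroli, C.~Cammarota and F.~Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA. \emph{J. Phys. A} 53, 2020.

\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.

\bibitem{CWLYW} S.~Chen, B.~Wu, M.~Lu, Z.~Yang and T.~Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

\bibitem{JKMS} N.~Joshi, H.~Koubbi, T.~Misiakiewicz and N.~Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.

\bibitem{WDL} S.~Wei, A.~Damian and J.~D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.

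\bibitem{DF} P.~Diaconis and D.~Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23, 1987.

\bibitem{BT} S.~Bai and M.~S. Taqqu. Sensitivity of the Hermite rank. arXiv:1710.01612.

\bibitem{JJKNS} P.~Jain, C.~Jin, S.~M. Kakade, P.~Netrapalli and A.~Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. \emph{COLT}, 2016.

\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012.

\bibitem{Bur} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.

\end{thebibliography}

\appendix

\section{Background and Notation}\label{app:background}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\sigma$ and $\varsigma$. The dimension $d$ is always large enough.

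\paragraph{Hermite expansions.} For a unit vector $u$,
\[
\E[y\,\sigma(u\cdot x)]=\phi(u\cdot w^\star),\qquad\text{where}\quad \phi(s)=\sum_{j\ge0}\frac{c_j^2}{j!}s^j\quad\text{and}\quad\phi(1)=1.
\]
Integration by parts gives $\E[\sigma'(G)He_j(G)]=c_{j+1}$. So $\sigma'$ is orthogonal, under the Gaussian measure, to all polynomials of degree below $k-1$, and $\sum_{j\ge1}c_j^2/(j-1)!=\E[\sigma'(G)^2]<\infty$. Hence on $[-1,1]$,
\begin{equation}\label{eq:phi}
\phi'(s)=\sum_{j\ge k}\frac{c_j^2}{(j-1)!}s^{j-1}\qquad\text{and}\qquad|\phi'(s)|\lesssim|s|^{k-1}.
\end{equation}

\paragraph{Spherical and Gaussian moments.} Let $Z$ be a coordinate of a uniform point of $S^{d-2}$, and put $\nu=d-4$. The density of $Z$ is proportional to $(1-s^2)_+^{\nu/2}$, and $\E|Z|^j\asymp d^{-j/2}$ for each fixed $j$. If $g$ has polynomial growth, then $\|g(G)\|_q\le q^{C(g)}$ for $q\ge2$. If $r^2\sim\chi^2_{d-1}$ and $2\le q\le d/5$, then
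\begin{equation}\label{eq:chi}
\|r^2-\nu\|_q\lesssim q\sqrt d\qquad\text{and}\qquad\|d/r^2\|_q\lesssim1,
\end{equation}
by Bernstein's inequality and the formula $\E[r^{-2j}]=\prod_{i=1}^j(d-1-2i)^{-1}$.

\paragraph{Burkholder's inequality.} For martingale differences $Y_i$ and $p\ge2$, we have $\|\sum_iY_i\|_p\le(p-1)\|(\sum_iY_i^2)^{1/2}\|_p$ \cite{Bur}. By the triangle inequality in $L^{p/2}$,
\begin{equation}\label{eq:burk}
\Big\|\sum_iY_i\Big\|_p^2\le p^2\sum_i\|Y_i\|_p^2.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Sections~\ref{app:signal} and~\ref{app:noise} bound the mean and the moments of a single gradient, and Section~\ref{app:dynamics} applies these bounds to the iteration. For a unit vector $w$ and $0\le\lambda\le d^{1/4}$, write
\[
\alpha=w\cdot w^\star,\qquad \rho=(1+\lambda^2)^{-1/2},\qquad v=y\,\nabla_w\cL_\lambda\big(\sigma(w\cdot x)\big).
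\]
The upper bound on $\lambda$ enters only through
\begin{equation}\label{eq:rho}
\rho^2\ge\frac1{2\sqrt d}\ge\frac1d .
\end{equation}

\subsection{Bounding the Population Gradient from Below}\label{app:signal}

\begin{lemma}[Gradient Formula]\label{lem:grad}
Fix $x\in\mathbb R^d$, and put $h=w\cdot x$, $x_\perp=x-hw$ and $r=|x_\perp|$. Suppose that $r>0$ and that $f$ has a bounded derivative on $[-|x|,|x|]$. Then, with $V=\lambda\rho rZ$ and $X=\rho h+V$,
\[
\nabla_w\cL_\lambda\big(f(w\cdot x)\big)=x_\perp\,\E_Z\Big[f'(X)\Big(\rho-\frac{hV}{r^2}\Big)\Big].
\]
\end{lemma}

\begin{proof}
The variable $z\cdot x=z\cdot x_\perp$ has the law of $rZ$, so $\rho(w+\lambda z)\cdot x$ has the law of $X$. Thus
\[
\cL_\lambda\big(f(w\cdot x)\big)=\E_Z\Big[f\Big(\rho h+\lambda\rho Z\sqrt{|x|^2-h^2}\Big)\Big].
\]
Differentiate in $h$ under the expectation, and use $\nabla_wh=x_\perp$.
\end{proof}

For $f=\sigma$ this gradient has norm at most $2|x|\sup_{|s|\le|x|}|\sigma'(s)|$, uniformly in $w$. Dominated convergence therefore gives $\E[v]=\nabla_w\cL_\lambda(\phi(w\cdot w^\star))$. Applying Lemma~\ref{lem:grad} to $f=\phi$ and $x=w^\star$, we obtain the drift
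\begin{equation}\label{eq:drift}
D_\lambda(\alpha):=\E[v\cdot w^\star]=\rho(1-\alpha^2)\,\E[\phi'(X)]-\alpha\,\E[V\phi'(X)],
\end{equation}
where now $V=\lambda\rho\sqrt{1-\alpha^2}\,Z$ and $X=\rho\alpha+V$. When $|\alpha|=1$, both sides vanish.

\begin{lemma}[Linear Drift]\label{lem:signal}
There is $c>0$ such that for $\lambda\in[1,d^{1/4}]$ and $\alpha\in[0,\frac12]$,
\[
D_\lambda(\alpha)\ge\kappa\alpha,\qquad\text{where}\quad\kappa=c\,\rho^2d^{-(k-2)/2}.
\]
\end{lemma}

\begin{proof}
Let $\zeta=\max(\rho\alpha,d^{-1/2})$. The variable $V$ is symmetric, and $\E|V|^i\asymp d^{-i/2}$ for each fixed $i$ because $\lambda\rho\sqrt{1-\alpha^2}\in[\frac12,1]$. Every term of
\[
\E[X^j]=\sum_{i\text{ even}}\binom ji(\rho\alpha)^{j-i}\,\E[V^i]
\]
is nonnegative. For $j=k-1$, keep the term $i=0$ if $\zeta=\rho\alpha$, and otherwise keep the term with even $i\in\{k-2,k-1\}$. With \eqref{eq:phi} this gives
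\[
\E[\phi'(X)]\gtrsim\E[X^{k-1}]\gtrsim\rho\alpha\,\zeta^{k-2}.
\]
Also $|\E[V\phi'(X)]|\lesssim d^{-1/2}\zeta^{k-1}$, by \eqref{eq:phi} and Cauchy--Schwarz. So for some constant $c'>0$,
\[
D_\lambda(\alpha)\ge\alpha\,\zeta^{k-2}\big(c'\rho^2-Cd^{-1/2}\zeta\big).
\]
By \eqref{eq:rho} we have $\zeta\le\rho$ and $d^{-1/2}\le2d^{-1/4}\rho$, so the bracket is at least $c'\rho^2/2$. Finally, $\zeta\ge d^{-1/2}$.
\end{proof}

\subsection{Bounding the Gradient of One Sample}\label{app:noise}

The next lemma is the main step.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $X=a+bZ$ with $b\ge0$, and let $\delta>0$ satisfy
\[
|a|\le\delta,\qquad|b^2/\nu-1|\le\delta^2,\qquad1/\nu\le\delta^4.
\]
Let $g$ have polynomial growth, and suppose $\E[g(G)P(G)]=0$ for every polynomial $P$ of degree below $m$. Then, with $\bar g(s)=(1+|s|)^m|g(s)|$,
\[
|\E[g(X)]|\le C_m\,\delta^m\,\big(\E[\bar g(G)]+\E[\bar g(X)]\big),
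\]
where $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $m$. The claim is trivial for $\delta>1/4$, so assume $\delta\le1/4$. Let $\Lambda$ be the density of $X$ divided by the density of $G$:
\[
\Lambda(s)=\Lambda_0\,e^{s^2/2}(1-\omega)_+^{\nu/2},\qquad\omega=\frac{(s-a)^2}{b^2},
\]
where $\Lambda_0>0$ is a normalizing factor. For complex $s$ with $|s|\le1/\delta$ we have $|s-a|\le2/\delta$ and $b^2\ge\nu/2$. Hence $|\omega|\le8/(\nu\delta^2)\le8\delta^2\le\frac12$ and $\nu|\omega|^2\le64$. It follows that
\[
\nu\log(1-\omega)=-\nu\omega+O(1)=-(s-a)^2\big(1+O(\delta^2)\big)+O(1)=-s^2+O(1).
\]
So $\Lambda$ extends holomorphically from $[-1/\delta,1/\delta]$ to this disc, and $|\Lambda|\asymp\Lambda_0$ there. Moreover $\Lambda_0\lesssim1$, because $1=\E[\Lambda(G)]\gtrsim\Lambda_0\,\P(|G|\le1)$. By Cauchy's estimate, the $j$th Taylor coefficient of $\Lambda$ at $0$ is $O(\delta^j)$, uniformly in $j$.

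Let $P$ be the sum of the Taylor terms of degree below $m$. Then for all real $s$,
\[
|\Lambda(s)-P(s)|\lesssim|\delta s|^m\big(1+\Lambda(s)\big).
\]
For $|\delta s|\le\frac12$ this follows by summing the remaining terms. For $|\delta s|>\frac12$ it follows from $|P(s)|\lesssim|\delta s|^m$ and $1\lesssim|\delta s|^m$. Since $g$ is orthogonal to $P$,
\[
|\E[g(X)]|=\big|\E\big[g(G)(\Lambda(G)-P(G))\big]\big|\lesssim\delta^m\big(\E|G^mg(G)|+\E|X^mg(X)|\big).\qedhere
\]
\end{proof}

\begin{lemma}[Moments of the Gradient]\label{lem:noise}
There is a constant $K$ such that for $\lambda\in[0,d^{1/4}]$, $2\le p\le\sqrt d$ and every unit vector $e\perp w$,
\[
\|e\cdot v\|_p\le p^K\rho^k,\qquad
\|v\cdot w^\star\|_p\le p^K\rho^k\sqrt{1-\alpha^2},\qquad
\big\||v|^2\big\|_p\le p^K\rho^{2k}d.
\]
\end{lemma}

\begin{proof}
Fix the sample, and use the notation of Lemma~\ref{lem:grad} with $f=\sigma$. Then $X=a+bZ$ with $a=\rho h$ and $b^2=(1-\rho^2)r^2$. Put
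\[
R=2+|h|+\sqrt d\,|r^2/\nu-1|+d/r^2,\qquad\delta=\rho R.
\]
Clearly $|a|\le\delta$. By \eqref{eq:rho} we also have $1/\nu\le8\rho^4\le\delta^4$ and
\[
|b^2/\nu-1|\le\rho^2+|r^2/\nu-1|\le\rho^2\big(1+2\sqrt d\,|r^2/\nu-1|\big)\le\delta^2.
\]
Apply Lemma~\ref{lem:cancel} to $g=\sigma'$ with $m=k-1$, and to $g(s)=(s-a)\sigma'(s)$ with $m=k-2$. Writing $H(s)=(1+|s|)^{k-1}|\sigma'(s)|$ and $Q=\E[H(G)]+\E_Z[H(X)]$, we get
\[
|\E_Z[\sigma'(X)]|\lesssim\delta^{k-1}Q,\qquad|\E_Z[V\sigma'(X)]|\lesssim\delta^{k-2}RQ.
\]
Since $\rho\le\delta$ and $|h|/r^2\le R^2/d\le\delta^2$, Lemma~\ref{lem:grad} yields the pointwise bound
\begin{equation}\label{eq:pointwise}
|e\cdot v|\lesssim\rho^k\,|y|\,|e\cdot x|\,Q\,R^{k+1}.
\end{equation}

Now let the sample be random. For $2\le q\le d/5$, each of $y$, $e\cdot x$, $R$ and $Q$ has $L^q$ norm at most $q^C$. For $R$ this follows from \eqref{eq:chi}. For $Q$, note that $\E_Z[H(X)]$ is an average of $H(u\cdot x)$ over unit vectors $u$ independent of $x$, so $\|Q\|_q\le2\|H(G)\|_q$. H\"older's inequality with $q=(k+4)p$ now gives the first bound, for all $2\le p\le2\sqrt d$.

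The second bound follows because $v\perp w$ and $|w^\star-\alpha w|=\sqrt{1-\alpha^2}$. For the third, take an orthonormal basis $(e_i)$ of $w^\perp$, use $\||v|^2\|_p\le\sum_i\|e_i\cdot v\|_{2p}^2$, and enlarge $K$.
\end{proof}

\subsection{Following the Iterates}\label{app:dynamics}

Let $\alpha_t=w_t\cdot w^\star$, and let $\E_t$ denote expectation given the samples used before step $t$. Each sample is new, so Lemmas~\ref{lem:signal} and~\ref{lem:noise} apply to $v_t$ under $\E_t$.

\begin{lemma}[Stage 1]\label{lem:stage1}
In the setting of Theorem~\ref{thm:main}, $\alpha_{T_1}\ge1/10$ with high probability.
\end{lemma}

\begin{proof}
Put $\ell=\log d$ and $\theta=1/(\ell\sqrt d)$, so that $\alpha_0\ge2\theta$. Substituting the values of $\eta$, $T_1$ and $\kappa$ gives, for large $B$,
\begin{equation}\label{eq:budget}
\eta\kappa\le1,\qquad T_1\eta\kappa\ge cB\ell\ge4\ell,\qquad T_1\eta^2\rho^{2k}d\le2B\ell^{1-B}\le\ell^{-2K-8}.
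\end{equation}
Let $S_t=\prod_{i<t}(1+\eta^2|v_i|^2)^{1/2}$. Since $v_t\perp w_t$, the update \eqref{eq:sgd} gives exactly
\[
S_{t+1}\alpha_{t+1}=S_t\alpha_t+\eta S_t\,v_t\cdot w^\star.
\]
Define the martingale $M_t=\eta\sum_{i<t}\min(S_i,2)\,\big(v_i\cdot w^\star-D_\lambda(\alpha_i)\big)$. By Lemma~\ref{lem:noise} with $p=\ell$, together with \eqref{eq:burk} and \eqref{eq:budget}, for $t\le T_1$,
\[
\Big\|\sum_{i<T_1}\eta^2|v_i|^2\Big\|_\ell\le\ell^KT_1\eta^2\rho^{2k}d\le\frac1\ell,
\qquad
\|M_t\|_\ell\le4\ell^{K+1}\sqrt{T_1}\,\eta\rho^k\le\frac\theta\ell.
\]
By Markov's inequality, outside an event of probability at most $(T_1+1)\ell^{-\ell}=d^{O(1)-\log\log d}$, we have $S_t\le\exp(1/2)<2$ and $|M_t|\le\theta$ for all $t\le T_1$.

On this good event the argument is deterministic. The sequence $\tilde\alpha_t=S_t\alpha_t-M_t$ satisfies $\tilde\alpha_{t+1}=\tilde\alpha_t+\eta S_tD_\lambda(\alpha_t)$, and we claim that for $t\le T_1$,
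\[
\tilde\alpha_t\ge\min\big\{2\theta(1+\eta\kappa/2)^t,\ 2/5\big\}.
\]
This holds at $t=0$. If it holds at $t$, then $\tilde\alpha_t\ge2\theta$, so $S_t\alpha_t\ge\tilde\alpha_t/2>0$. There are two cases.
\begin{itemize}
\item If $\alpha_t\le\frac12$, then Lemma~\ref{lem:signal} gives $\tilde\alpha_{t+1}\ge\tilde\alpha_t+\eta\kappa S_t\alpha_t\ge(1+\eta\kappa/2)\tilde\alpha_t$.
\item If $\alpha_t>\frac12$, then $\tilde\alpha_{t+1}\ge\frac12-\theta-2\eta|D_\lambda(\alpha_t)|\ge\frac25$. Here we used $\eta|D_\lambda|\lesssim\eta\rho^k\le d^{-1/2}$, from Lemma~\ref{lem:noise} and \eqref{eq:budget}.
\end{itemize}
This proves the claim. By \eqref{eq:budget}, $(1+\eta\kappa/2)^{T_1}\ge\exp(T_1\eta\kappa/4)\ge d$. Hence $\tilde\alpha_{T_1}\ge2/5$, and $\alpha_{T_1}\ge\tilde\alpha_{T_1}/(2S_{T_1})\ge1/10$.
\end{proof}

For the second stage we shift the clock so that it starts at time $t_0=B^4d$. Then $\lambda_t=0$ and $\eta_t=B/t$.

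\begin{lemma}[Stage 2]\label{lem:stage2}
Let $A=2^KB^2$ and suppose that $\alpha_{t_0}\ge1/10$. For each $t\ge t_0$, with high probability (uniformly in $t$),
\[
1-\alpha_t\le2(B^4+A+1)\,d/t.
\]
\end{lemma}

\begin{proof}
Let $\Delta_t=1-\alpha_t=\frac12|w_t-w^\star|^2$, and let $\tau$ be the first $t\ge t_0$ with $\alpha_t<1/20$. Since $|w_t+\eta_tv_t|\ge1$, normalizing is the projection onto the unit ball, which does not increase the distance to $w^\star$. Thus
\[
\Delta_{t+1}\le\Delta_t+\xi_t,\qquad\xi_t=-\eta_t\,v_t\cdot w^\star+\tfrac12\eta_t^2|v_t|^2.
\]
For $t<\tau$ and large $B$, \eqref{eq:drift} gives $D_0(\alpha_t)=(1-\alpha_t^2)\phi'(\alpha_t)\ge\phi'(\frac1{20})\Delta_t\ge2\Delta_t/B$. With Lemma~\ref{lem:noise}, this shows that $\E_t[\xi_t]\le-2\Delta_t/t+Ad/t^2$.

The weights $\beta_t=(t-1)(t-2)$ satisfy $\beta_{t+1}(1-2/t)=\beta_t$ and $t^2/2\le\beta_t\le\beta_{t+1}\le t^2$. Put
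\[
Y_t=\1_{t<\tau}\,\beta_{t+1}\big(\xi_t-\E_t[\xi_t]\big),\qquad N_t=\sum_{t_0\le i<t}Y_i.
\]
For $t<\tau$ we have $\beta_{t+1}\Delta_{t+1}\le\beta_t\Delta_t+Ad+Y_t$. Summing gives, for $t_0\le t\le\tau$,
\begin{equation}\label{eq:sum}
\beta_t\Delta_t\le\tfrac9{10}\beta_{t_0}+Adt+N_t\le(B^4+A)\,dt+N_t.
\end{equation}

Fix $p\ge2$, and from now on let implicit constants depend also on $p$ and $B$. By Lemma~\ref{lem:noise} and $1-\alpha_t^2\le2\Delta_t$, the conditional $L^p$ norm of $Y_t$ is $\lesssim\1_{t<\tau}(t\sqrt{\Delta_t}+d)$. So \eqref{eq:sum} gives
\[
\|Y_t\|_p^2\lesssim\|\1_{t<\tau}\,\beta_t\Delta_t\|_{p/2}+d^2\lesssim dt+\|N_t\|_p.
\]
The norms $\|N_t\|_p$ are finite because $\Delta_t\le2$, and nondecreasing because $N$ is a martingale. Hence \eqref{eq:burk} yields $\|N_t\|_p^2\lesssim t\,(dt+\|N_t\|_p)$, and therefore
\[
\|N_t\|_p\lesssim t\sqrt d.
\]

If $\tau=t$, then $\Delta_t>19/20$, and the first inequality in \eqref{eq:sum} forces
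\[
N_t>\beta_t/20-Adt\ge t^2/40-2^KB^{-2}t^2\ge t^2/80
\]
for large $B$. By Markov's inequality,
\[
\P(\tau<\infty)\lesssim\sum_{i\ge d}\big(\sqrt d/i\big)^p\lesssim d^{1-p/2},
\qquad
\P(N_t>dt)\lesssim d^{-p/2}.
\]
Outside these two events, \eqref{eq:sum} gives the stated bound. Since $p$ is arbitrary, it holds with high probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:stage1}, with high probability the smoothed steps end with overlap at least $1/10$. Condition on these steps, and apply Lemma~\ref{lem:stage2} at the shifted time $B^4d+T_2\ge d+T_2$. On the original clock, with $T=T_1+T_2$, we obtain with high probability
\[
L(w_T)=\phi(1)-\phi(\alpha_T)\le\phi'(1)(1-\alpha_T)\le2\phi'(1)(B^4+A+1)\,\frac d{d+T_2}.\qedhere
\]
\end{proof}

\end{document}
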